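# How Far Can Augmenting Paths Go? Locality Gaps for Minimum-Degree MSTs

Claude

*Autonomous unpublished manuscript*

**Abstract** The MDMST problem asks for a minimum spanning tree whose maximum degree is as small as possible. Chaudhuri, Rao, Riesenfeld and Talwar (Algorithmica, 2009) start from an arbitrary MST, improve its degree sequence along augmenting paths of edge swaps, and obtain additive error $O(\log n/\log\log n)$. We determine how far this approach can be taken. Our measure is the *locality gap*: the worst additive error of an MST whose sorted degree sequence cannot be decreased lexicographically by any permitted move. As in their work, a move never undoes its own swaps.

If a move is one augmenting path of any length, the gap is the inverse factorial of $n$, up to an additive constant. Their bound therefore has the right order, even on unweighted graphs of optimal degree at most four. If a move may use $m$ paths, the gap is $\Theta(\log n/\log(m\log n))$.

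We then allow any $k$ swaps in a move. In unweighted graphs the gap is $\Theta((n/k^2)^{1/3})$, and it is at most two once $k\ge\sqrt n$. In weighted graphs it is
$$\Theta\Big((n/k^2)^{1/3}+\log\Big(2+\frac{\log n}{\log(2+k^2/n)}\Big)\Big).$$
These estimates hold for all $1\le m,k\le n$, up to an additive constant. In particular, $\sqrt n$ swaps give constant error without costs, but error $\Theta(\log\log n)$ with three distinct costs. The lower bounds also hold when moves are judged by $\sum_v\phi(\deg v)$, for any convex $\phi$.

**Keywords** Local search · Lower bounds · Minimum spanning trees · Augmenting paths · Matroids

## 1 Introduction

Let $G$ be a connected graph with $n$ nodes and costs on its edges, and let $\Delta_{\rm OPT}$ be the least maximum degree of a minimum spanning tree (MST) of $G$. Finding such a tree is the MDMST problem. It contains the Hamiltonian path problem, and it is the combinatorial core of the Lagrangean approach to degree-bounded spanning trees [13].

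A natural method is to begin with any MST and exchange edges while the degrees improve. Fischer [7] exchanges one edge at a time and reaches degree $b\Delta_{\rm OPT}+\lceil\log_b n\rceil$ for any $b>1$. Chaudhuri, Rao, Riesenfeld and Talwar [4] link swaps into augmenting paths and reach $\Delta_{\rm OPT}+O(\log n/\log\log n)$. They point out that this does not match the bound $\Delta_{\rm OPT}+1$ of Fürer and Raghavachari [8] for unweighted graphs.

We ask whether the loss comes from the analysis or from the paths, and how much richer a move must be to avoid it. We show that it comes from the paths. We then determine, up to constant factors, what is gained by allowing more paths or more swaps in a move.

### 1.1 Previous Techniques

The closest lower bound we know is in the appendix of [4]. It shows that a tree which is locally optimal for single swaps can have additive error $\Omega(\log n)$, and can miss the optimum by any constant factor. That example is offered as a reason to use augmenting paths. We know of no earlier unbounded lower bound on the gap for augmenting paths, or for $k$ swaps with general $k$, in this problem. Moves of bounded size have been analysed for other objectives, including matroid matching [14] and the total completion time of semi-matchings [9].

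The upper bounds of [4, 7, 8] extract a set of nodes whose average degree is high in every MST. To bound the *size* of an improving move we use a different principle, due to Hopcroft and Karp [11] and extended to matroid intersection by Cunningham [6]: a solution far from the optimum has many augmentations, so one of them is short. Two difficulties arise here. An inserted edge can overload both of its endpoints, so augmentations branch. Also, swaps that are valid separately need not be valid together.

### 1.2 Our Results and Techniques

Let $\gamma(n)$ be the largest integer $g$ with $g!\le n$, so that $\gamma(n)\sim\log n/\log\log n$. In Sect. 4 we show that, for $n\ge720$, the locality gap of augmenting paths lies between $\gamma(n)-4$ and $\gamma(n)+1$. The example is unweighted and has $\Delta_{\rm OPT}\le4$, so augmenting paths do not even guarantee a constant ratio. With $m$ paths in a move, the gap has order $\log n/\log(m\log n)$. Thus polylogarithmically many paths gain only a constant factor, and constant error requires polynomially many. A mirrored example gives error $\Omega(\log n/\log\log n)$ for the paths that [4] uses to enforce degree *lower* bounds.

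In Sect. 5 we allow any $k$ swaps and prove the formulas in the abstract. For $k=1$ they raise the additive lower bound of [4] from $\Omega(\log n)$ to the correct order $n^{1/3}$. For larger $k$ they separate weighted from unweighted graphs. With $k=n^{1/2+\varepsilon}$, for small fixed $\varepsilon$ and large $n$, the unweighted gap is at most two, while the weighted gap has order $\log(1/\varepsilon)$. The examples of Sect. 5 have large optimal degree.

The separation has a simple cause. In the improvements of [8], different branches use disjoint parts of the tree. Costs can force the branches to merge again. Then $b$ branches that cross a common corridor of $\ell$ high-degree nodes need $b\ell$ swaps.

The matching upper bounds rest on an exchange lemma for matroids (Lemma 2). We walk from the current tree towards an optimal one in order of increasing price, as in Knuth's generalization of Dijkstra's algorithm [12]. We then use nested greedy bases to extract one cheap branching move from this walk. To apply the lemma we orient edges so that each node is the head of few of them, an idea of Goemans [10].

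All our lower bounds concern strict improvement from a worst-case starting tree. The upper bounds show that an improving move exists; we make no claim about the running time of the search.

### 1.3 Recent Work

After a push-relabel algorithm with constant ratio [5], Goemans [10] obtained degree $\Delta_{\rm OPT}+2$ and Singh and Lau [16] obtained $\Delta_{\rm OPT}+1$, both by linear programming. Our results show that, for large $n$, neither guarantee can be recovered with $n^{o(1)}$ paths or $O(\sqrt n)$ swaps per move.

For unweighted graphs, Bhattacharya et al. [1, 2] give fast algorithms based on augmenting chains. Their chains call the recursive degree reduction of [8], so they are not paths in the sense of [4]. Bousquet et al. [3] show that two spanning trees of degree at most $d$ are joined by swaps through such trees whenever one of them has degree less than $d$. The walk in Lemma 2 is of a similar kind, but we need a short improving move from its first tree.

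## 2 Locally Optimal Minimum Spanning Trees

A *swap* for an MST $T$ is a pair $(e,f)$ with $e\in T$ and $f\notin T$ such that $T-e+f$ is an MST. A *move* of *size* $k$ from $T$ is a sequence $(e_1,f_1),\dots,(e_k,f_k)$, with all $e_i\in T$ and all $f_i\notin T$, in which each pair is a swap for the tree produced by the earlier pairs.

A move is an *augmenting path* if $f_i$ and $e_{i+1}$ share an endpoint for every $i<k$. It is an *$m$-path move* if this fails for at most $m-1$ indices $i$.

A move is *improving* if it lexicographically decreases the degree sequence, sorted in nonincreasing order. Equivalently, it decreases $\sum_v(2n)^{\deg v}$, which is the potential of [4, Sect. 5] for upper bounds, up to scaling. By Lemmas 10 and 11 of [4], every sequence executed by their algorithm MaxdmstQ is an improving augmenting path.

**Locality Gaps** Consider the maximum of $d_{\max}(T)-\Delta_{\rm OPT}$ over graphs with at most $n$ nodes and their MSTs $T$, where $d_{\max}$ is the maximum degree. We denote this maximum by

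- $P_m(n)$, when $T$ is required to have no improving $m$-path move;
- $\Gamma_k(n)$, when $T$ is required to have no improving move of size at most $k$;
- $\Gamma^{\rm u}_k(n)$, when $T$ is as for $\Gamma_k(n)$ and all costs are equal.

Throughout, $n\ge4$, logarithms are binary, and implicit constants are absolute. For the tree $T$ under discussion, $S_{\ge d}$ is the set of nodes of degree at least $d$, and $s_d=|S_{\ge d}|$.

## 3 Combinatorial Preliminaries

### 3.1 Witnesses

For an integer $t$, let $X_t(T)=\sum_v\max(\deg_T(v)-t,0)$. We say that $T$ *withstands* a move to $T'$ if $X_t(T')\ge X_t(T)$ for all $t$.

Such a move is not improving. Indeed, if $d$ is the largest degree whose multiplicity changes in an improving move, then $X_{d-1}$ decreases. Nor does such a move decrease $\sum_v\phi(\deg v)$ for a convex $\phi$. The degree sum is fixed, so this potential is a constant plus a nonnegative combination of the $X_t$.

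A *witness at $t$* for the move is a set $W$ with $S_{\ge t+1}\subseteq W\subseteq S_{\ge t}$ whose total degree in $T'$ is at least its total degree in $T$.

**Lemma 1** *If a move has a witness at every $t\ge2$, then $T$ withstands it.*

*Proof* For $t\le1$, all spanning trees have the same $X_t$. For $t\ge2$,
$$X_t(T')\ge\sum_{v\in W}(\deg_{T'}(v)-t)\ge\sum_{v\in W}(\deg_T(v)-t)=X_t(T).\qquad\square$$

### 3.2 Swaps

The MSTs of $G$ are the bases of a matroid. Rank, span and circuits refer to this matroid, and we use only its elementary exchange properties [15]. In particular, any MST $T'$ is reached from $T$ by a move of size $|T\setminus T'|$.

A *routing* for $T$ consists of a second MST $T^\circ$ and the following data, where $E=T\setminus T^\circ$ and $F=T^\circ\setminus T$:

- a set of *sites*, one of which is the *root* $\rho$;
- a site $o(e)$, the *owner* of $e$, for each $e\in E$;
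- a set $\tau(f)$ of at most two sites for each $f\in F$;
- an integer *allowance* $a(v)\ge0$ for each site, with $a(\rho)=0$.

For $A\subseteq E$ and $I\subseteq F$, let ${\rm out}_A(v)$ count the edges of $A$ owned by $v$, and let ${\rm in}_I(v)$ count the $f\in I$ with $v\in\tau(f)$. For an integer $r\ge1$, the routing has *surplus $r$* if
$${\rm in}_F(\rho)+r\le{\rm out}_E(\rho),\qquad {\rm in}_F(v)\le{\rm out}_E(v)+a(v)\quad(v\ne\rho).\tag{1}$$

**Lemma 2** *Given a routing with surplus $r$ and weights $w:F\to\mathbb R_{\ge0}$, there is a move $(e_1,f_1),(e_2,f_2),\dots$ from $T$, removing $A\subseteq E$ and inserting $I\subseteq F$, such that*

(a) *${\rm out}_A(\rho)=1$, ${\rm in}_I(\rho)=0$, and ${\rm out}_A(v)\le{\rm in}_I(v)\le{\rm out}_A(v)+a(v)$ for $v\ne\rho$;*

(b) *$w(I)\le w(F)/r$;*

(c) *the number of indices $i$ with $o(e_{i+1})\notin\tau(f_i)$ is at most the number of $f\in I$ with $|\tau(f)|=2$.*

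*Proof* For each site $v$, create *tickets* $(v,1),\dots,(v,{\rm out}_E(v))$. List the edges $f$ with $v\in\tau(f)$, exempt the first $a(v)$ of them, and give the others the tickets $(v,1),(v,2),\dots$, one each. By (1) there are enough tickets, and at least $r$ root tickets are held by no edge.

*The walk.* We perform swaps starting from $T$. The $i$th removed edge owned by $v$ *releases* the ticket $(v,i)$. An edge $f\in F$ is *ready* when all its tickets are released. Its price $\pi(f)$ is then $w(f)$ plus the prices of its tickets.

While some ready edge has not been inserted, insert a cheapest one, $f$. Its circuit in the current tree is not contained in $T^\circ$, so it contains an edge $e\in E$. Remove $e$, and give the price $\pi(f)$ both to $e$ and to the ticket that $e$ releases. Prices are nondecreasing along the walk, because an edge that has just become ready holds the ticket just released.

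When the walk stops, there are as many unreleased tickets as uninserted edges of $F$. Each such edge holds an unreleased ticket, and no ticket is held twice. Hence every unreleased ticket is held, and the unheld root tickets have all been released.

The total price of the released tickets equals the total price of the inserted edges. This is their total weight plus the total price of the tickets they hold. So the unheld root tickets have total price at most $w(F)$, and the first root ticket to be released has price at most $w(F)/r$.

Cut the walk at the step that releases this ticket, and call its swaps $(e^1,f^1),\dots,(e^p,f^p)$. Then $\pi(e^p)\le w(F)/r$. Among these edges only $e^p$ is owned by $\rho$, and no $\tau(f^i)$ contains $\rho$. Say that $f^i$ *needs* $e^j$ if it holds the ticket released by $e^j$. No edge is needed twice, and $e^p$ is not needed.

*Greedy completion.* Let $E_i=\{e^1,\dots,e^i\}$ and $F_i=\{f^1,\dots,f^i\}$. For $A\subseteq E_p$, let $I(A)$ consist of those $f^i$ that are not spanned by $(T\setminus A)\cup F_{i-1}$. The set $(T\setminus A)\cup I(A)$ is independent, and $A\subseteq A'$ implies $I(A)\subseteq I(A')$.

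The set $(T\setminus A)\cup F_i$ contains all but $|A\setminus E_i|$ elements of the base $(T\setminus E_i)\cup F_i$. Its rank is therefore at least $|T|-|A\setminus E_i|$, which gives
$$|I(A)\cap F_i|\ge|A\cap E_i|\qquad(1\le i\le p).$$
Taking $i=p$ shows that $|I(A)|=|A|$ and that $(T\setminus A)\cup I(A)$ is an MST. Since prices are nondecreasing, these inequalities also give $\pi(I(A))\le\pi(A)$.

*The move.* Start with $A=\emptyset$ and add $e^p$. While some edge needed by $I(A)$ is missing from $A$, add one, preferring an edge needed by the newest member of $I(A)$. Each addition enlarges $I(A)$ by exactly one edge, so the additions define a move.

At the end, $A$ consists of $e^p$ and the edges needed by $I=I(A)$. This gives (a). It also gives
$$w(I)+\pi(A)-\pi(e^p)=\pi(I)\le\pi(A),$$
which proves (b).

When an edge enters $I(A)$, none of the edges it needs is yet in $A$. Thus $o(e_{i+1})\in\tau(f_i)$ unless $f_i$ holds no ticket. The edges of $I$ hold $|I|-1$ tickets in all, so those with no ticket outnumber those with two tickets by exactly one. The last edge holds no ticket, and (c) follows. □

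We now describe the routing that we mostly use. Write $\Delta=\Delta_{\rm OPT}$, and let $T^\circ$ be an MST of maximum degree $\Delta$. Fix $d\ge\Delta+2$ with $s_d\ge1$, and put
$$\sigma_d=(d-\Delta-1)s_d.$$
Direct each of $T$ and $T^\circ$ away from some node. Every node $v$ is the head of at most one edge of $E$, and of $h(v)\le1$ edges of $F$. Since $\deg_E(v)-\deg_F(v)\ge\deg_T(v)-\Delta$, we have
$$|\{e\in E:\ v\text{ is the tail of }e\}|-\deg_F(v)\ge\deg_T(v)-\Delta-1.\tag{2}$$

In the *standard routing at $d$*, the nodes of $S_{\ge d}$ together form the root, and every other node is its own site. An edge of $E$ is owned by the site of its tail. The set $\tau(f)$ contains the site of the tail of $f$, and also the site of its head if the head is in $S_{\ge d-1}$. The allowance is zero on $S_{\ge d-1}$, and is $d-1-\deg_T(v)-h(v)$ elsewhere.

**Lemma 3** *The standard routing at $d$ has surplus $\sigma_d$. Every move that removes $A\subseteq E$, inserts $I\subseteq F$ and satisfies Lemma 2(a) is improving.*

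*Proof* Summing (2) over $S_{\ge d}$ gives (1) at the root. For nodes of degree $d-1$, (1) follows directly from (2). Every other node has ${\rm in}_F(v)=\deg_F(v)-h(v)$, so (2) gives ${\rm out}_E(v)+a(v)-{\rm in}_F(v)\ge d-\Delta-2\ge0$.

In the move, some node of $S_{\ge d}$ loses an edge and none gains one. The degree of a node of degree $d-1$ does not increase. The degree of any other node increases by at most $a(v)+h(v)$, and so ends at most $d-1$. □

## 4 Locality Gaps: Augmenting Paths

### 4.1 The Fan Construction

Fix $D\ge2$. We build an unweighted graph from one node of *level* $D$, to which we attach a leaf. Each node $v$ of level $d\ge2$ receives $d-1$ children $u_1,\dots,u_{d-1}$ of level $d-1$. It is joined to each $u_i$ by a path $v\,x_i\,u_i$ through a new node $x_i$. We also add the *sibling edges* $u_iu_{i+1}$.

These paths and sibling edges form the *fan* of $v$. Every cycle lies in one fan, so every spanning tree restricts to a spanning tree of each fan. Let $T$ consist of all edges other than sibling edges. A node of level $d$ has degree $d$ in $T$, and nodes without a level have degree at most two.

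**Lemma 4** *This graph has fewer than $6(D-1)!$ nodes and $\Delta_{\rm OPT}\le4$. The tree $T$ has maximum degree $D$ and withstands every augmenting path.*

*Proof* There are $(D-1)!/(d-1)!$ nodes of level $d$, and exactly half of all nodes have a level. This gives the size bound. Keeping $vx_1$, all edges $x_iu_i$ and all sibling edges in each fan gives a spanning tree of degree at most four.

Consider any spanning tree of the fan of $v$. Compared with $T$, no child has smaller degree in the fan, and $v$ does not have larger degree. We claim that if $v$ loses $y\ge1$ edges, then at least $y+1$ children gain degree.

If $vx_i$ is absent, then $x_i$ is a leaf attached to $u_i$, so $u_i$ has a second edge. This accounts for $y$ children. The tree path from one of them to $v$ ends with $u_j\,x_j\,v$ for some $j$. Since $vx_j$ is present, $u_j$ is a further child, and it has degree at least two. This proves the claim.

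Now take an augmenting path. The edges $e_i$ and $f_i$ lie in the fan of a common node $v_i$, and $f_i$ is a sibling edge. Since $e_{i+1}$ meets $f_i$, the node $v_{i+1}$ is $v_i$ or a child of $v_i$. Hence the path changes the fan of at most one node of each level.

For $t\ge2$, let $W$ be the set of nodes of level at least $t$, omitting the node of level $t$ whose fan is changed, if there is one. In the fan of a node of level greater than $t$, at most one child is outside $W$. By the claim, this fan's contribution to the total degree of $W$ does not drop. Every other fan is unchanged or disjoint from $W$. So $W$ is a witness, and Lemma 1 applies. □

### 4.2 The Switch Construction

We next use costs to make branches merge. The parameters are positive integers $g$ and $b_i,\ell_i$ for $1\le i\le g$.

We first describe a system of *hubs* and *switches*. Each hub has an integer *height*. Each switch has one *source* hub and one or two *target* hubs. Turning a switch on will lower the degree of its source by one and raise the degree of each target by one.

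The *spine* is a sequence of hubs. It begins with one hub of height $g$ and continues with stages $1,\dots,g$. Stage $i$ has $b_i-1$ *fork hubs* followed by $\ell_i$ *corridor hubs*, all of height $g-i$. We create switches in order along the spine, so that every hub $y$ satisfies
$$\#\{\text{switches with source }y\}=\#\{\text{switches with target }y\}+{\rm height}(y).\tag{3}$$
The targets are as follows.

- A switch from a spine hub has the next spine hub as a target. A switch from the last spine hub instead has its own new target, a *sink* of height $-1$.
- A switch from a fork hub of height $\eta$ has a second target, its own new *side hub* of height $\eta$. This side hub is the source of $\eta+1$ switches, whose only target is the first corridor hub of the same stage.

The relation from sources to targets is acyclic. Define
$$Q_0=g,\qquad Q_i=gb_iQ_{i-1}+g^2b_i^2+g\ell_i,\qquad Q=Q_g.\tag{4}$$
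Suppose that $q\le Q_{i-1}$ switches enter stage $i$. Each fork hub of the stage is the source of at most $q+gb_i$ switches, so the stage has $c\le(b_i-1)(q+gb_i)$ side hubs. At most $q+g(b_i-1+\ell_i+c)\le Q_i$ switches leave the stage, and the same expression bounds its number of hubs. By induction, no hub is the source of more than $Q$ switches, and there are at most $1+gQ+Q\le3gQ$ hubs, sinks included.

We realize the system as a graph. Join the spine hubs and the sinks in one path with edges of cost 1. Give each switch a private node $x$ and the following edges.

- For source $y$ and targets $y',v$, where $v$ is the side hub, add $xv$ with cost 1. Add the *off-edge* $yx$ and the *on-edge* $y'v$, both with cost 2.
- For source $y$ and a single target $y'$, add the off-edge $yx$ and the on-edge $y'x$, both with cost 3.

The edges of cost 1 form a forest. Each pair of cost 2 offers two ways to attach one component $\{x,v\}$ to the path. Each pair of cost 3 offers two ways to attach one node $x$. By Kruskal's algorithm, the MSTs are exactly the sets consisting of all edges of cost 1 and one edge from each pair. A swap therefore toggles one switch.

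Let $T$ be the MST with all switches off, and let $B=Q+3$. So far each hub has degree at most $Q+2$ in $T$. Attach leaves by edges of cost 1 so that every hub of height $\eta$ has degree $B+\eta$ in $T$. All other nodes have degree at most two.

**Lemma 5** *Let $Z$ be a set of switches such that, in every stage $i$, some corridor hub is the source of fewer than $b_i$ members of $Z$. Then for every integer $\eta$ there is a set $W$ of hubs, containing all hubs higher than $\eta$ and none lower than $\eta$, whose total degree does not drop when $Z$ is turned on.*

*Proof* For $\eta\ge g$ take $W=\emptyset$, and for $\eta<0$ take all hubs. Otherwise consider the stage of height $\eta$, with parameters $b,\ell$ and spine hubs $y_1,\dots,y_{b+\ell-1}$. Let $z_j$ count the members of $Z$ with source $y_j$. Let $W_j$ consist of the hubs higher than $\eta$, the hubs $y_1,\dots,y_j$, and, if $j\ge b$, the side hubs of this stage.

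Suppose that every $W_j$ loses degree. Each switch with source in $W_j\setminus\{y_j\}$ has a target in $W_j$. The change in the total degree of $W_j$ is thus at least $-z_j$, so $z_j\ge1$ for every $j$.

For $j\ge b$, the switches from $y_1,\dots,y_{b-1}$ have both targets in $W_j$. The change is then at least $z_1+\dots+z_{b-1}-z_j\ge b-1-z_j$. Hence $z_j\ge b$ at every corridor hub, contrary to the hypothesis. □

**Lemma 6** *The graph has at most $18gQ^2$ nodes, and $d_{\max}(T)\ge\Delta_{\rm OPT}+g$. The tree $T$ withstands every $m$-path move if all $b_i>m$. It withstands every move of size at most $k$ if all $b_i\ell_i>k$.*

*Proof* Every node is a hub or a neighbour of a hub in $T$, and hubs have degree at most $B+g\le5Q$. This gives the size bound. By (3), turning on all switches gives every hub degree $B$, whereas $d_{\max}(T)=B+g$.

A move from $T$ turns on a set $Z$ of switches. If the on-edge of one switch meets the off-edge of another, then the source of the second is a target of the first. By acyclicity, an augmenting path uses at most one switch from each source, and an $m$-path move uses at most $m$.

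In either case of the statement, $Z$ therefore satisfies the hypothesis of Lemma 5. Taking $\eta=t-B$ gives a witness at each $t\ge2$. □

### 4.3 The Gap for Paths

**Theorem 7** (a) *For $n\ge720$, we have $\gamma(n)-4\le P_1(n)\le\gamma(n)+1$. The lower bound holds on unweighted graphs with $\Delta_{\rm OPT}\le4$.*

(b) *For $1\le m\le n$,*
$$1+P_m(n)=\Theta\Big(\frac{\log n}{\log(m\log n)}\Big).$$
*The lower bound holds with costs in $\{1,2,3\}$.*

*Proof* For the lower bound in (a), apply Lemma 4 with $D=\gamma(n)\ge6$.

For the lower bound in (b), take $b_i=m+1$ and $\ell_i=1$. Induction in (4) gives $Q_i\le(3g(m+1))^{i+1}$. For $g\le\log n$, the graph of Lemma 6 thus has $2^{O(g\log(m\log n))}$ nodes. We may take $g=\lfloor c\log n/\log(m\log n)\rfloor$ for a small constant $c>0$. If this is zero, the bound is trivial.

For the upper bounds, suppose that $T$ has no improving $m$-path move and that $d_{\max}(T)=\Delta+g$ with $g\ge2$. For $\Delta+2\le d\le\Delta+g$, apply Lemma 2 to the standard routing at $d$. Give $f$ weight one if $|\tau(f)|=2$, and weight zero otherwise. Edges of weight one have distinct heads in $S_{\ge d-1}$, so $w(F)\le s_{d-1}$.

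The resulting move is improving by Lemma 3. By parts (a) and (c) of Lemma 2, it is a $(w(I)+1)$-path move. Hence $m\le w(I)\le s_{d-1}/\sigma_d$, that is,
$$s_{d-1}\ge m(d-\Delta-1)s_d.$$
Multiplying over $d$ gives $n\ge m^{g-1}(g-1)!$. This proves (a).

For (b), put $x=g-1$. If $x\ge3\sqrt{\log n}$, then $n\ge(mx/3)^x\ge(m\log n)^{x/2}$. Otherwise $x\log m\le\log n$ and $x\log\log n=O(\log n)$. In both cases $x\log(m\log n)=O(\log n)$. □

In particular, MaxdmstQ cannot change the tree of Lemma 4, whichever threshold $d$ it is given.

The algorithm MindmstQ of [4] raises the low degrees in a set $L$ of nodes. It uses *reversed* augmenting paths, that is, moves in which $e_i$ meets $f_{i+1}$ for every $i$. These suffer a loss of the same order.

**Corollary 8** *For all large $n$ there are a weighted graph on at most $n$ nodes, a node set $L$, an integer $B$ and an MST $T$ with the following properties. Some MST gives every node of $L$ degree exactly $B$. Some node of $L$ has degree $B-\Omega(\log n/\log\log n)$ in $T$. No reversed augmenting path from $T$ decreases $\sum_{v\in L}\max(t-\deg v,0)$ for any integer $t$.*

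*Proof* Use the switch construction with $b_i=2$, $\ell_i=1$ and $g=\Theta(\log n/\log\log n)$, and let $L$ be the set of hubs. This time attach leaves so that all hubs have degree $B$ when all switches are off. Let $T$ have all switches on. By (3), a hub of height $\eta$ has degree $B-\eta$ in $T$.

As in Lemma 6, a reversed path turns off a set $Z$ with at most one switch from each source. Its effect on degrees is the negative of turning $Z$ on. Lemma 5 with $\eta=B-t$ gives a set $W\subseteq L$ whose total degree does not rise, and which contains all hubs of degree below $t$ and none of degree above $t$. The calculation of Lemma 1, with signs reversed, completes the proof. □

## 5 Locality Gaps: Moves of Bounded Size

### 5.1 Two Constructions

The first example is a load-balancing instance on a line, written as a spanning tree problem.

**Lemma 9** *For all $g,k\ge1$ there is an unweighted graph with $O(g^3k^2)$ nodes and a spanning tree $T$ with $d_{\max}(T)\ge\Delta_{\rm OPT}+g$ that withstands every move of size at most $k$.*

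*Proof* Take hubs $y_1,\dots,y_N$, where $N=(2g+1)(k+1)$. Give them the heights $g,g-1,\dots,-g$ in this order, each repeated $k+1$ times. Let $q_i$ be the sum of the first $i$ heights. Then $0\le q_i\le g^2(k+1)$ and $q_0=q_N=0$.

For $i<N$, join $y_i$ to $y_{i+1}$ by a *link* of $q_i+1$ paths of length two. In $T$, attach all midpoints of this link to $y_i$, and attach one of them also to $y_{i+1}$. Put $B=g^2(k+1)+g+2$, and add leaves so that a hub of height $\eta$ has degree $B+\eta$. There are at most $N(B+g+1)=O(g^3k^2)$ nodes.

Exchanging the roles of the two ends in every link changes the degree of $y_i$ by $q_{i-1}-q_i$, which makes it $B$. So $\Delta_{\rm OPT}\le B$.

In every spanning tree, link $i$ contributes exactly $q_i+2$ to the total degree of its two hubs. For $2\le t\le B-g$, the set of all hubs is therefore a witness. For $t>B+g$, the empty set is a witness.

Finally let $t=B+\eta$ with $-g<\eta\le g$. Each swap changes only one link. So one of the $k+1$ links that follow hubs of height $\eta$ is unchanged, and the hubs preceding that link form a witness. □

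With costs, fewer than $k^2$ nodes suffice when $k$ is large compared with $g$.

**Lemma 10** *For all $g,k\ge1$ there is a graph with costs in $\{1,2,3\}$ and at most*
$$18g(9g)^{2g+2}\,k^{2-2^{-g}}$$
*nodes, and an MST $T$ with $d_{\max}(T)\ge\Delta_{\rm OPT}+g$ that withstands every move of size at most $k$.*

*Proof* Let $\varepsilon_i=\frac23\,2^{-i}$. Use the switch construction with $b_i=\lceil k^{\varepsilon_i}\rceil$ and $\ell_i=\lceil k^{1-\varepsilon_i}\rceil+1$, so that $b_i\ell_i>k$.

We claim that $Q_i\le(9g)^{i+1}k^{1-\varepsilon_i}$. This is clear for $i=0$. For $i\ge1$ we have $\varepsilon_{i-1}=2\varepsilon_i\le1-\varepsilon_i$, so (4) gives
$$Q_i\le2g(9g)^ik^{1-\varepsilon_i}+4g^2k^{2\varepsilon_i}+3gk^{1-\varepsilon_i}\le(9g)^{i+1}k^{1-\varepsilon_i}.$$
Now apply Lemma 6, noting that $2\varepsilon_g\ge2^{-g}$. □

### 5.2 Short Improving Moves

To match Lemma 10 we must limit what merging branches can cost. The next lemma prunes a routing to quadratic size. Its first step is the usual shortest-cycle argument from matroid intersection [15].

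**Lemma 11** *Consider a routing with surplus $r$. Let $z$ be the number of sites with allowance zero, and let $\beta$ be the number of $f\in F$ for which $\tau(f)$ consists of two non-root sites. Then $T^\circ$ can be replaced by an MST between $T\cap T^\circ$ and $T\cup T^\circ$ so that the restricted routing has surplus $r$ and*
$$|F|\le(r+\beta)(r+\beta+z).$$

*Proof* Among the replacements with surplus $r$, choose one with $|F|$ least, and call it $T^\circ$. Call $(e,f)\in E\times F$ *reversible* if $T^\circ+e-f$ is an MST, that is, if $f$ lies on the circuit of $e$ in $T^\circ$. By the exchange property, every edge of $E\cup F$ is in a reversible pair. Form a digraph on the sites, with an arc from $o(e)$ to each site of $\tau(f)$ for every reversible pair $(e,f)$.

This digraph is acyclic. Otherwise take a shortest cycle $v_1,\dots,v_q$, possibly a loop. Let it be given by pairs $(e_i,f_i)$ with $o(e_i)=v_i$ and $v_{i+1}\in\tau(f_i)$, with indices modulo $q$. For $j\ne i$, the pair $(e_i,f_j)$ is not reversible, since it would give a shorter cycle. Reversing one of the $q$ pairs thus leaves the circuits of the others intact, and we can reverse them all. Then ${\rm out}_E$ falls by one at each $v_i$ and nowhere else, while ${\rm in}_F$ falls by at least one at each $v_i$. So (1) still holds, contradicting minimality.

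Call a site *active* if it owns an edge of $E$. At an active site, (1) holds with equality, since otherwise we could reverse a single pair. Every active non-root site therefore has ${\rm in}_F\ge1$, and so has an incoming arc. All arcs start at active sites. If the root also had an incoming arc, there would be a cycle. Hence ${\rm in}_F(\rho)=0$ and ${\rm out}_E(\rho)=r$.

Let $Z$ be the set of active non-root sites, and let $F_0=\{f\in F:\tau(f)\cap Z=\emptyset\}$. Then
$$|E|-r+a(Z)=\sum_{v\in Z}{\rm in}_F(v)\le|F|-|F_0|+\beta.$$
Since $|E|=|F|$, we obtain
$$|F_0|+a(Z)\le r+\beta.\tag{5}$$
In particular, there are at most $z+r+\beta$ active sites.

It remains to show that each active site $v$ owns at most $r+\beta$ edges. Let $Y$ be the set of sites reachable from $v$ by nonempty paths. It contains neither $v$ nor $\rho$. Let $F_Y=\{f\in F:\tau(f)\subseteq Y\}$.

Every edge owned by a site of $Y\cup\{v\}$ is spanned by $(T\cap T^\circ)\cup F_Y$. These edges, together with $T\cap T^\circ$, are independent. Therefore
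$${\rm out}_E(v)+{\rm out}_E(Y)\le|F_Y|\le|F_0|+\sum_{u\in Y\cap Z}{\rm in}_F(u)\le|F_0|+{\rm out}_E(Y)+a(Z).$$
By (5), ${\rm out}_E(v)\le r+\beta$. □

**Lemma 12** *Suppose that $T$ has no improving move of size at most $k$. Let $\Delta+2\le d\le d_{\max}(T)$, and put $u_d=s_{d-2}-s_d$. Then*

(a) *$k\sigma_d<n$;*

(b) *$kr<2(r+u_d)^2$ for every integer $r$ with $1\le r\le s_d$;*

(c) *$k\sigma_d\le(k+\Delta)u_d$, provided that $d\ge\Delta+3$.*

*Proof* Apply Lemma 2 with unit weights to the standard routing at $d$. By Lemma 3 the move is improving, so $k<|I|\le|F|/\sigma_d$. This proves (a).

The standard routing also has surplus $r$, and it has $\beta\le u_d$ and $z\le1+u_d$. Lemma 11 prunes it so that
$$|F|\le(r+u_d)(r+2u_d+1)\le2(r+u_d)^2.$$
The same argument now proves (b).

For (c), let $U=S_{\ge d-2}\setminus S_{\ge d}$. Keep the sites and owners of the standard routing. Set all allowances to zero, and let $\tau(f)$ contain the sites of the endpoints of $f$ in $S_{\ge d-2}$. By (2) and $d\ge\Delta+3$, this routing has surplus $\sigma_d$.

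Give $f$ weight $k$ if its head is in $U$, weight one if only its tail is in $U$, and weight zero otherwise. Then $w(F)\le(k+\Delta)u_d$. If (c) fails, Lemma 2 gives a move with $w(I)<k$.

No edge of $I$ meets $S_{\ge d}$ or has its head in $U$. Exactly $w(I)$ of them have their tail in $U$. By Lemma 2(a), $|I|=|A|=1+w(I)\le k$, so exactly one edge of $I$ has its tail outside $U$. A node outside $S_{\ge d-2}$ thus gains at most one edge as a head and one as a tail, and ends with degree at most $d-1$. No degree in $S_{\ge d-2}$ rises, and some degree in $S_{\ge d}$ falls. The move is improving, a contradiction. □

### 5.3 The Gap for $k$ Swaps

**Theorem 13** *Let $1\le k\le n$, and put $\Lambda=\log n/\log(2+k^2/n)$.*

(a) *For unweighted graphs, $1+\Gamma^{\rm u}_k(n)=\Theta\big(1+(n/k^2)^{1/3}\big)$. Moreover, $\Gamma^{\rm u}_k(n)\le2$ if $k\ge\sqrt n$.*

(b) *For weighted graphs, $1+\Gamma_k(n)=\Theta\big((n/k^2)^{1/3}+\log(2+\Lambda)\big)$. The lower bound holds with costs in $\{1,2,3\}$.*

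*Proof* *Lower bounds.* Lemma 9 gives the term $(n/k^2)^{1/3}$ in both parts. For the other term of (b), we may assume that $k\ge\sqrt n$. This is because $\Gamma_k(n)$ is nonincreasing in $k$, and raising a smaller $k$ to $\lceil\sqrt n\rceil$ changes $\Lambda$ by a factor of at most three. We may also assume that $\Lambda$ exceeds a large constant.

Apply Lemma 10 with $g=\lfloor\frac12\log\Lambda\rfloor$. The logarithm of the number of nodes is at most
$$2\log k-2^{-g}\log k+O(g\log g)\le\log n+\frac{\log n}{\Lambda}-\frac{\log n}{2\sqrt\Lambda}+O(g\log g).$$
Since $\log n\ge\Lambda\ge16$, this is at most $\log n-\sqrt\Lambda/4+O(g\log g)$, which is below $\log n$ for large $\Lambda$. Hence $\Gamma_k(n)\ge g$.

*Upper bounds.* Let $T$ have no improving move of size at most $k$, and write $D=d_{\max}(T)=\Delta+g$. We may assume that $g\ge2$. By Lemma 12(a),
$$ks_{\Delta+2}<n.\tag{6}$$
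We shall use the following implication for integers $5\le p\le g$:
$$s_{\Delta+p}\ge pk/16\quad\Longrightarrow\quad p^3\le384\,n/k^2.\tag{7}$$
To prove it, sum Lemma 12(c) over $\Delta+4\le d\le\Delta+p$. The left sides add up to at least
$$k\,(3+\dots+(p-1))\,s_{\Delta+p}\ge k^2p^3/64.$$
The right sides telescope to at most $2(k+\Delta)s_{\Delta+2}$. This is at most $6n$, by (6) and the degree-sum bound $\Delta s_{\Delta+2}\le2n$.

Suppose first that the graph is unweighted. Lemma 14 in the Appendix gives $s_{d-1}\ge s_d+k$ for $\Delta+2\le d\le D$. If $g\ge3$, then $s_{\Delta+2}>k$, and (6) gives $k^2<n$. If $g\ge10$, then (7) applies with $p=\lfloor g/2\rfloor$. This proves (a).

For general costs, Lemma 12(b) with $r=s_d$ gives $s_{d-2}\ge\sqrt{(k/2)s_d}$. Starting from $s_D\ge1$, we obtain
$$s_{D-2i}\ge(k/2)^{1-2^{-i}}\qquad\text{whenever }D-2i\ge\Delta+2.\tag{8}$$

*Case 1: $k^2\ge4n$.* Take $i=\lfloor(g-2)/2\rfloor$. By (6) and (8), $(k/2)^{2^{-i}}>k^2/(2n)$. For $x\ge4$ we have $(x/2)^3\ge2+x$, so
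$$2^{-i}\log n\ge\tfrac13\log(2+k^2/n).$$
Thus $2^i\le3\Lambda$, and $g\le2i+3=O(\log(2+\Lambda))$.

*Case 2: $k^2<4n$.* Here $\Lambda\ge\frac13\log n$. Take $i=\lceil\log\log n\rceil$ and $p=\lfloor(g-2i)/3\rfloor$. If $p<5$, we are done. Otherwise (8) gives $s_{D-2i}\ge k/4$.

We claim that $u_d\ge k/16$ for $\Delta+3\le d\le D-2i$. For $k<8$, this follows from Lemma 12(c), which gives $u_d\ge1$. For $k\ge8$, apply Lemma 12(b) with $r=\lfloor k/8\rfloor\le s_d$. It gives $(r+u_d)^2>4r^2$, so $u_d>r\ge k/16$.

Adding the claim over $d=\Delta+p+2,\Delta+p+4,\dots,\Delta+3p$ gives $s_{\Delta+p}\ge pk/16$. By (7),
$$g\le3p+2i+2=O\big((n/k^2)^{1/3}+\log(2+\Lambda)\big).\qquad\square$$

## Appendix: The Size of a Fürer–Raghavachari Improvement

The following argument is that of Fürer and Raghavachari [8]. We include it in order to count its swaps.

**Lemma 14** *Let $T$ be a spanning tree of an unweighted graph, and let $\Delta_{\rm OPT}+2\le d\le d_{\max}(T)$. Then $T$ has an improving move of size at most $1+s_{d-1}-s_d$.*

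*Proof* We maintain a set $U$ with $S_{\ge d}\subseteq U\subseteq S_{\ge d-1}$ and the following invariant. For every component $C$ of $T-U$ and every $v\in C$, at most $|C\cap S_{\ge d-1}|$ swaps inside $C$ produce a spanning tree in which $v$ has degree at most $d-2$ and all nodes of $C$ have degree at most $d-1$. Initially $U=S_{\ge d-1}$, and no swaps are needed.

Some edge $xy$ of $G$ joins two components of $T-U$. Indeed, $T-U$ has at least $(d-3)|U|+2$ components. If no edge joined two of them, every spanning tree would have at least $(d-2)|U|+1>\Delta_{\rm OPT}|U|$ edges meeting $U$, which is impossible.

Let $v$ be any node of $U$ on the tree path from $x$ to $y$; there is at least one. We can lower the degree of $v$ as follows. Apply the invariant to $x$ and to $y$ in their two components, insert $xy$, and remove an edge at $v$ from the resulting cycle. The cycle still passes through $v$, because the tree is unchanged outside the two components.

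If some such $v$ lies in $S_{\ge d}$, this gives an improving move of the stated size. Otherwise leave $T$ unchanged and delete all such $v$ from $U$. They merge with their neighbouring components into one component. The operation just described establishes the invariant for the deleted nodes, and it continues to hold for the others. Since $U$ shrinks each time, the first alternative eventually occurs. □
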